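# Minimum-Norm Generators: Benign Overfitting in GANs and Its Shannon Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, the bias of gradient methods toward minimum-norm interpolants matters because such interpolants can generalize. Lee and Kim recently found a similar bias in generative adversarial networks (GANs) trained on presampled latent variables. There, however, each of the $n!$ pairings of latents with data has its own minimum-norm solution, and what these solutions generate has remained open. We answer this question in three steps. First, we prove that the generator of smallest norm overfits *benignly*: it is consistent for every compactly supported data distribution, in any dimension. This holds for ReLU kernels whose regression interpolants are inconsistent, and for two-layer ReLU networks with all weights optimized. Second, for high-dimensional latents, we show that the minimum-norm bias turns the zero-infinity distance into a *capacity-constrained transport cost*. This gives a trade-off between training and test error along every gradient trajectory started from zero. Lastly, given $n=e^{Rd}$ samples of length $d$ from a stationary source driven by white noise, the minimum-norm generator produces a Shannon-optimal lossy reconstruction of the source at rate $R$. It generalizes exactly when the distortion–rate function vanishes at $R$. Otherwise none of the $n!$ solutions generalizes, although the smallest one strictly outperforms memorization.

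**Keywords:** Zero-Infinity GAN, Implicit bias, Benign overfitting, Rate–distortion theory

## 1. Introduction

The theory of overparameterized regression has two parts. Gradient descent selects the interpolant of minimum norm, and for suitable features this interpolant predicts well despite fitting noise [5, 12]. The second part is delicate: in fixed dimension it fails for the kernels of ReLU networks [13, 22].

For GANs, Lee and Kim [17] established a version of the first part. They presample $n$ latent variables and require the generator to map them exactly onto the $n$ training points. If the last layer is trained from zero and training succeeds, the limit is the minimum-norm interpolant for *some* pairing of latents with data. Their motivation was to explain generalization, which requires the second part. To our knowledge, this has been proved only for one-dimensional data [8].

The difference from regression is that a generator can choose its labels. We show that this choice is worth $\log n$ nats per sample. In fixed dimension, that is enough to remove the label noise which defeats regression. In high dimension, it is a finite rate, and the generator behaves like a lossy compressor. The contributions are as follows.

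- Section 4 proves that minimum-norm ReLU generators are consistent for every compactly supported distribution.
- Section 5 identifies the objective that the minimum-norm bias optimizes for high-dimensional latents, and derives a limitation shared by gradient methods started from zero.
- Section 6 evaluates this objective exactly and obtains a sharp sample-size threshold for benign overfitting.

We do not prove that extragradient converges, or that it finds the best pairing. Our negative results hold whichever pairing it finds. Our positive results concern the generator of least norm, and we bound the error of other solutions in terms of their norms.

## 2. Related works

**Overfitting in generative models.** When the whole latent distribution is used, a generator with zero training loss can only replay the training set [19]. Presampled latents [2] avoid this. Luzi et al. [19] observed double descent when they are paired with data arbitrarily. Chae et al. [8] recast generation as learning a transport map, and obtained benign overfitting in one dimension, with experiments in higher dimensions. For diffusion models, Farghly et al. [9] rule out benign overfitting unless the sample is exceedingly large.

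**Minimum-norm interpolation.** Sobolev interpolants of noisy labels are inconsistent in fixed dimension [13, 14, 22]. We borrow the bump functions of that literature, and reach the opposite conclusion for generators. In high dimension, the high-frequency part of a kernel acts as a ridge penalty [5, 12]. We use this known mechanism, and our norm bound in Section 5 is a generative counterpart of [15].

**Transport and compression.** Capacity-constrained transport was studied by Korman and McCann [16]. Its relative with a mutual-information constraint appears in [4, 25], and is linked to Shannon's theory [26] in [18]. For linear generators and Gaussian data, Feizi et al. [10] found a curse of dimensionality for the Wasserstein GAN. Reshetova et al. [23] showed that an *explicit* entropic penalty leads to the rate–distortion solution in that setting. Here the generator is nonlinear, the data need not be Gaussian, and the loss contains neither a transport cost nor an entropic penalty.

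## 3. Problem settings

**Finite-sample Zero-Infinity GAN.** Draw latents $z_1,\dots,z_n\sim\mu$ and data $x_1,\dots,x_n\sim\nu$ independently, where $\nu$ is a distribution on $\mathbb R^d$. Let $\hat\mu$ and $\hat\nu$ be their empirical measures. After maximization over discriminators, the loss of [17] is $0$ if $G_\sharp\hat\mu=\hat\nu$, and $\infty$ otherwise. We therefore say that $G$ *interpolates* if $G(z_i)=x_{\pi(i)}$ for all $i$ and some permutation $\pi$. Generalization concerns $G_\sharp\mu$, the law of the output on a fresh latent.

**Solutions reached by gradient methods.** Suppose that only the last layer is trained, on features with kernel $K$. Let $\|G\|$ be the norm in the reproducing kernel Hilbert space (RKHS), with squares summed over output coordinates. For outputs $Y\in\mathbb R^{n\times d}$, set
$$G_Y=K(\cdot,Z)K(Z,Z)^{-1}Y,\qquad Z=(z_1,\dots,z_n).$$
By a *gradient method* we mean one whose updates are linear combinations of gradients. Examples are gradient descent ascent and extragradient, with any timescales and any discriminator. As observed in [17], the iterates of such a method started from zero stay in the span of the training features. Each iterate therefore has the form $G_Y$. An interpolating limit is one of the $n!$ generators $G_\pi:=G_{X_\pi}$, where $X_\pi$ has rows $x_{\pi(i)}$.

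**Definition 1** *A minimum-norm generator $\hat G$ is an interpolating generator of least norm. For last-layer training, $\hat G=G_{\hat\pi}$ with $\hat\pi\in\arg\min_\pi\|G_\pi\|$.*

Since the loss takes only the values $0$ and $\infty$, these are also the globally optimal generators under weight decay of any positive strength.

**Notation.** We write $\|F\|_\mu^2=\int|F|^2d\mu$, and $W_r$ for the Wasserstein distance of order $r$. The distance $d_{\rm BL}(\rho,\nu)$ is the supremum of $\int f\,d(\rho-\nu)$ over $1$-Lipschitz $f$ with $|f|\le1$. Limits are taken as $n\to\infty$. For random quantities, $o(\cdot)$ and $O(\cdot)$ hold in probability, uniformly over $\pi$ and $Y$.

## 4. Benign overfitting of minimum-norm ReLU generators

Fix a latent dimension $q\ge4$ and put $s=(q+3)/2$. We consider two models.

- **Last layer trained.** The features come from an infinitely wide random ReLU network of depth at least three, with latents on the sphere $S^q$. The RKHS is the Sobolev space $H^s(S^q)$, with an equivalent norm [6].
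- **All weights trained.** The generator is $G(z)=\sum_jv_j(a_j^\top z+b_j)_+$, of any width at least $nd+1$, with latents in the unit ball of $\mathbb R^q$. Here $\|G\|$ is the least value of $\frac12\sum_j(|v_j|^2+|a_j|^2+b_j^2)$ over weights representing $G$.

In both models, $\mu$ is any fixed distribution with a bounded density.

**Theorem 2** *In either model, there is $c=c(q,d)>0$ such that, for every distribution $\nu$ on $[0,1]^d$, every minimum-norm generator satisfies*
$$d_{\rm BL}(\hat G_\sharp\mu,\nu)=O(n^{-c}).$$
*If moreover $\nu=F_\sharp\mu$ for some $F\in H^s$, and $d>4q/(q-3)$, then*
$$d_{\rm BL}(\hat G_\sharp\mu,\nu)=O\Big(n^{-\frac{q}{q+3}\cdot\frac1d}\sqrt{\log n}\Big).$$

The first claim needs no density or smoothness of $\nu$, and allows $q<d$. In the first model, consistency does not come from replaying the data. Indeed, $\hat G$ is real-analytic away from the points $\pm z_i$. Unless all the data coincide, a fresh output is therefore almost surely not a training point.

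The theorem follows from two facts. Choosing the pairing makes interpolation polynomially cheaper than $n^{s/q}$, and every interpolant that cheap generalizes.

**Proposition 3** *There is an interpolating function with $H^s$ norm $O(n^{s/q-a})$, where $a=1/(40q(d+1))$. Under the additional hypotheses of Theorem 2, one can take $a=1/d$.*

**Proposition 4** *In either model, for every $B\ge1$,*
$$\mathbb E\sup_{G\text{ interpolating},\ \|G\|\le B}d_{\rm BL}(G_\sharp\mu,\nu)\le C\sqrt{\frac{B^{q/s}\log(2B)}{n}}+Cn^{-1/\max(d,3)},$$
*where the supremum of an empty set is zero and $C$ does not depend on $n$, $B$ or $\nu$.*

The exponent $s/q$ is the right dividing line. At norm $O(n^{s/q})$, narrow bumps fit any pairing while vanishing on half of the latent mass; see (7). The proofs are in Appendix A.

## 5. Implicit bias: From the zero-infinity distance to constrained transport

### 5.1. High-dimensional features

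From now on, $d$, $\mu$, $\nu$ and $K$ may depend on $n$, and only the last layer is trained. The data are centered, with total variance $V=\mathbb E|x|^2>0$ and $\mathbb E|x|^4=O(V^2)$. The features have the structure that makes overfitting benign in regression [5, 12].

**Assumption 5** *The kernel is a sum $K=K_0+K_1$ of positive semidefinite kernels with the following properties.*

1. *The RKHS $\mathcal H_0$ of $K_0$ has a basis $\psi=(\psi_1,\dots,\psi_p)$ that is orthonormal in $L^2(\mu)$. Moreover, $pd=o(n)$ and $\|\frac1n\sum_i\psi(z_i)\psi(z_i)^\top-I\|_{\rm op}=o(1)$.*
2. *For some deterministic $\gamma>0$, we have $\|K_1(Z,Z)/\gamma-I\|_{\rm op}=o(1)$, and the integral operator of $K_1$ on $L^2(\mu)$ has norm $o(\gamma/n)$.*

Put $\lambda=\gamma/n$, and let $\|\cdot\|_0$ be the norm of $\mathcal H_0^d$. A deterministic $F\in\mathcal H_0^d$ is called *cheap* if $\|F\|_\mu^2=O(V)$ and $\lambda\|F\|_0^2=o(V)$.

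**Proposition 6** *Let $\mu$ be uniform on $S^{k-1}$, and let $K(z,z')=\sum_{j\ge0}a_j(z^\top z')^j$ with fixed, summable $a_j>0$. Let $N_j$ be the dimension of the spherical harmonics of degree $j$. Suppose that, for some $\ell\to\infty$,*
$$d+\log^2n=o(k),\qquad(d+\log n)\sum_{j\le\ell}N_j=o(n),\qquad n\log n=o(N_{\ell+1}).$$
*Then Assumption 5 holds, and every polynomial map $F$ of bounded degree with $\|F\|_\mu^2=O(V)$ is cheap.*

This covers infinitely wide deep ReLU networks, and two-layer sigmoid networks with Gaussian weights and biases. When $\log n\asymp d$, some latent dimension $k\in[d^4,2d^4]$ meets the conditions (Appendix B.5).

### 5.2. The objective behind the minimum-norm bias

**Definition 7** *For $m\ge1$, the capacity-constrained transport cost [16] is*
$$T_m(\rho,\nu)=\inf\big\{\mathbb E|u-x|^2:\ u\sim\rho,\ x\sim\nu,\ \mathrm{law}(u,x)\le m\,\rho\otimes\nu\big\}.$$
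*The distortion–rate function [26] is $\Delta_\nu(r)=\inf\{\mathbb E|u-x|^2:\ x\sim\nu,\ I(u;x)\le r\}$, where $I$ is mutual information in nats.*

A coupling with density at most $m$ has information at most $\log m$. Hence
$$T_m(\rho,\nu)\ge\max\{W_2^2(\rho,\nu),\ \Delta_\nu(\log m)\}.\tag{1}$$

**Theorem 8** *Let Assumption 5 hold, and let $M\to\infty$ arbitrarily slowly, with $M\le n$. Simultaneously for all permutations $\pi$,*
$$T_{nM}\big((G_\pi)_\sharp\mu,\nu\big)-o(V)\ \le\ \lambda\|G_\pi\|^2\ \le\ V-\|G_\pi\|_\mu^2+o(V).\tag{2}$$
*For every cheap $F$, the minimum-norm generator satisfies*
$$T_{nM}(\hat G_\sharp\mu,\nu)-o(V)\ \le\ \lambda\|\hat G\|^2\ \le\ T_{n/M}(F_\sharp\mu,\nu)+o(V).\tag{3}$$

Up to the factor $M$ in the capacity, $\hat G$ thus does as well as every cheap generator for the objective $T_n(\cdot,\nu)$. By (1) and (2), the norm of any solution also certifies its test error:
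$$W_2^2\big((G_\pi)_\sharp\mu,\nu\big)\le\lambda\|G_\pi\|^2+o(V).$$

### 5.3. A trade-off for gradient methods

**Corollary 9** *Under Assumption 5, every iterate or limit $G$ of every gradient method started from zero satisfies*
$$W_2(G_\sharp\mu,\nu)+(1+o(1))\,W_2(G_\sharp\hat\mu,\hat\nu)\ \ge\ \sqrt V-\sqrt{V-\Delta_\nu(\log n)}-o(\sqrt V).$$
*If $\mathbb Ee^{v^\top x}\le e^{\tau^2|v|^2/2}$ for all $v$, then every $\pi$ satisfies $\|G_\pi\|_\mu^2\le2\tau^2\log n+o(V)$.*

For example, let $V\asymp d$, $\tau=O(1)$ and $n=e^{o(d)}$. Every solution that extragradient can reach from zero then reproduces the training set perfectly, and collapses to the mean on fresh latents. The proofs are in Appendix B.

## 6. The Shannon limit of minimum-norm generators

We now evaluate (3) for data produced by an arbitrary translation-invariant map applied to white noise. Let $(\xi_t)_{t\in\mathbb Z}$ be independent standard Gaussians, and let $\phi$ be measurable. Define the process $x(t)=\phi((\xi_{t+j})_{j\in\mathbb Z})$, and assume that it has mean zero, variance $\sigma^2>0$ and a finite fourth moment. This includes independent identically distributed coordinates, and outputs of convolutional networks.

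Let $\nu^{(m)}$ be the law of $(x(1),\dots,x(m))$. The distortion–rate function of the process is
$$D(R)=\inf_{m\ge1}\frac1m\Delta_{\nu^{(m)}}(mR).$$

**Theorem 10** *Let $\nu=\nu^{(d)}$ and $(\log n)/d\to R\in(0,\infty)$, with features as in Proposition 6. Put $E(R)=\big(\sigma-\sqrt{\sigma^2-D(R)}\big)^2$.*

*(i) In probability,*
$$\frac\lambda d\|\hat G\|^2\to D(R),\qquad\frac1dT_{n\log n}(\hat G_\sharp\mu,\nu)\to D(R),\qquad\frac1d\|\hat G\|_\mu^2\to\sigma^2-D(R).$$

*(ii) The test errors satisfy*
$$\min_\pi\tfrac1dW_2^2\big((G_\pi)_\sharp\mu,\nu\big)\ge E(R)-o(1),\tag{4}$$
$$\tfrac1dW_2^2(\hat G_\sharp\mu,\nu)\le D(R)+o(1),\tag{5}$$
$$\tfrac1dW_2^2(\hat\nu,\nu)\ge D(R)+E(R)-o(1).\tag{6}$$

*(iii) Suppose that the coordinates are independent and have a density. Then the law $Q_R$ of $u$ in a coupling attaining $\Delta_{\nu^{(1)}}(R)$ is unique. Fix $j$, and split a fresh output $\hat G(z)$ into consecutive blocks of length $j$. The law of a uniformly chosen block converges weakly, in probability, to $Q_R^{\otimes j}$.*

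Part (i) says that a generated sample can be coupled to a true sample at rate $R+o(1)$, with asymptotically the least distortion that this rate permits. The generator loses exactly the variance that an optimal compressor discards.

Part (ii) gives a sharp threshold. If $D(R)=0$, the minimum-norm generator generalizes. If $D(R)>0$, none of the $n!$ solutions does, but $\hat G$ is strictly closer to $\nu$ than the training set is. For independent fair signs, the threshold is $R=\log2$.

Part (iii) describes the outputs themselves. For uniformly distributed pixel values, $Q_R$ is discrete [24], so the generator quantizes the gray scale even though the data are continuous. The proofs are in Appendix C.

## 7. Conclusion

The minimum-norm principle does lead to generalization in GANs, even for networks on which it fails in regression. The reason is the freedom to pair latents with data. For the high-dimensional features studied here, this freedom amounts to a rate of $\log n$, and Shannon's distortion–rate function determines what it achieves. Two questions remain open: which pairing extragradient selects, and whether feature learning can overcome the Shannon limit.

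## Appendix A. Proofs for Section 4

Constants in this appendix may depend on $q$, $d$, $\mu$ and the depth.

### A.1. Proof of Proposition 3

**Fitting residuals by bumps.** Given $F\in H^s$ and a permutation $\pi$, which may depend on the samples, let $e_i=x_{\pi(i)}-F(z_i)$. Set
$$\delta_i=\min\{n^{-1/q},\ \min_{j\ne i}|z_i-z_j|\}.$$
Fix a smooth function $\chi$ on the ambient space, supported in the open ball of radius $1/2$, with $\chi(0)=1$. Define
$$S(z)=\sum_ie_i\,\chi\big((z-z_i)/\delta_i\big).$$
The supports are disjoint, so $F+S$ interpolates. For $j=0$ and $j=q$, we have $\|S\|_{H^j}^2\le C\sum_i|e_i|^2\delta_i^{q-2j}$. Since $s<q$, complex interpolation of the linear map $(e_i)\mapsto S$ gives the same bound for $j=s$. Thus
$$\|S\|_{H^s}^2\le Cn^{2s/q}\cdot\frac1n\sum_i|e_i|^2w_i,\qquad w_i=(n\delta_i^q)^{-3/q}.$$

The density of $\mu$ is bounded, so a union bound gives $\mathbb P(n\delta_i^q<t)\le Ct$ for $t\le1$. Hence $w_i$ has bounded moments of every order below $q/3$. For $r>2q/(q-3)$ we have $r/(r-2)<q/3$, and Hölder's inequality yields
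$$\mathbb E\|S\|_{H^s}^2\le C_r\,n^{2s/q}\Big(\mathbb E\frac1n\sum_i|e_i|^r\Big)^{2/r}.\tag{7}$$

**The case $\nu=F_\sharp\mu$.** Choose $r$ with $2q/(q-3)<r<d/2$. For compactly supported $\nu$ and $r<d/2$, one has $\mathbb EW_r^r(\hat\nu,\nu)\le Cn^{-r/d}$ [11, Theorem 1]. Both $(F(z_i))$ and $(x_i)$ are samples from $\nu$. Their $W_r$-optimal matching therefore makes (7) at most $Cn^{2s/q-2/d}$, and Markov's inequality concludes.

**General $\nu$.** Let $m=\lceil n^{1/(4q(d+1))}\rceil$, and divide $[0,1]^d$ into $J=m^d$ equal cubes. The first coordinate $t$ of $z$ has a bounded density. There is therefore a step function $f$, with fewer than $J$ jumps, such that $f(t)$ equals the center of each cube with probability equal to the $\nu$-mass of that cube.

Mollify $f$ at scale $1/(Jm)$ to obtain $F(z)$. Then $F(z)=f(t)$ outside a set of mass $C/m$, and
$$\|F\|_{H^s}\le C(Jm)^q\le Cn^{1/4}.$$

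Within each cube, pair the latents assigned to it by $f$ with the data lying in it, as far as possible. Pair the rest arbitrarily. The expected fraction paired arbitrarily is at most $\sum_{\rm cubes}\sqrt{2\nu({\rm cube})/n}\le\sqrt{2J/n}\le C/m$. Since $|e_i|\le\sqrt d$, we obtain $\mathbb E\frac1n\sum_i|e_i|^{10}\le C/m$.

The choice $r=10$ is allowed in (7) because $q\ge4$. It gives $\|S\|_{H^s}=O(n^{s/q}m^{-1/10})=O(n^{s/q-a})$, which also dominates $n^{1/4}$. ∎

### A.2. Proof of Proposition 4

**Covering the generators.** In both models, the coordinates of $G$ lie in $C\|G\|\,\mathcal U$, for a class $\mathcal U$ whose covering numbers in the uniform norm satisfy
$$\log N(\mathcal U,\varepsilon)\le C\varepsilon^{-q/s}\log(2/\varepsilon),\qquad0<\varepsilon\le1.\tag{8}$$
In the first model, $\mathcal U$ is the unit ball of $H^s$, and (8) holds even without the logarithm [7].

In the second model, $\mathcal U$ is the closed convex hull of the neurons $\pm(a^\top z+b)_+$ with $|a|^2+b^2=1$. We use Matoušek's theorem [21], in the form given for networks in [3]: for $q\ge4$, each element of $\mathcal U$ is uniformly within $Cm^{-(q+3)/(2q)}$ of a combination of $m$ such neurons, whose coefficients have bounded total absolute value. Taking $m\asymp\varepsilon^{-q/s}$ and rounding the parameters gives (8).

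**Covering the test functions.** For a $1$-Lipschitz $f$ with $|f|\le1$, define
$$\tilde f(y)=\min\Big\{1,\ \min_{x\in[0,1]^d}\big(f(x)+|y-x|\big)\Big\}.$$
This function is $1$-Lipschitz, is at least $f$, and equals $f$ on the cube. It depends only on the restriction of $f$ to the cube, nonexpansively in the uniform norm. The class of all $\tilde f$ therefore has logarithmic covering numbers at most $C\varepsilon^{-d}$.

The class $\{\tilde f\circ G:\|G\|\le B\}$ is bounded by $1$, and has logarithmic covering numbers at most
$$C(B/\varepsilon)^{q/s}\log(2B/\varepsilon)+C\varepsilon^{-d}.$$
Apply Dudley's entropy bound, with the integral truncated at $n^{-1/\max(d,3)}$. Since $q/s<2$, it bounds $\mathbb E\sup|\int\tilde f\circ G\,d(\mu-\hat\mu)|$ by the right-hand side of the proposition. The same bound holds for $\mathbb E\sup|\int\tilde f\,d(\hat\nu-\nu)|$. Finally, an interpolating $G$ has $G_\sharp\hat\mu=\hat\nu$, so
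$$\int f\,d(G_\sharp\mu-\nu)\le\int\tilde f\circ G\,d(\mu-\hat\mu)+\int\tilde f\,d(\hat\nu-\nu).\qquad∎$$

### A.3. Proof of Theorem 2

We claim that $\|\hat G\|=O(n^{s/q-a})$. In the first model, this is Proposition 3.

In the second model, the unit ball of $H^{(q+3)/2}$ on the Euclidean ball is contained in $C\mathcal U$ [20]. So an interpolant of $H^s$ norm $B$ lies in $CdB$ times the closed convex hull of the neurons multiplied by coordinate vectors. Its values on the latents form a point of $\mathbb R^{nd}$. By Carathéodory's theorem, $nd+1$ such neurons reproduce these values with total coefficient at most $CdB$. Balancing the two layers gives an interpolating network with $\|G\|\le CdB$, which proves the claim.

Now apply Proposition 4 with $B=Ln^{s/q-a}$, for an arbitrarily large constant $L$. By Markov's inequality,
$$d_{\rm BL}(\hat G_\sharp\mu,\nu)=O\big(n^{-aq/(q+3)}\sqrt{\log n}+n^{-1/\max(d,3)}\big).$$
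Both assertions follow. ∎

## Appendix B. Proofs and missing details for Section 5

All statements are homogeneous in the data, so we normalize $V=1$. Write $|Y|_n^2=\frac1n\sum_i|y_i|^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Inside this norm, a function stands for its values on the latents. By Chebyshev's inequality, $|X_\pi|_n^2=1+o(1)$.

### B.1. Reduction to ridge regression

**Lemma 11** *Under Assumption 5, there are $F_Y\in\mathcal H_0^d$ such that, uniformly in $Y$, we have $\|G_Y-F_Y\|_\mu=o(|Y|_n)$ and*
$$\lambda\|G_Y\|^2=(1+o(1))\min_{F\in\mathcal H_0^d}\big\{|Y-F|_n^2+\lambda\|F\|_0^2\big\}=(1+o(1))\big\{|Y-F_Y|_n^2+\lambda\|F_Y\|_0^2\big\},\tag{9}$$
$$\|G_Y\|_\mu^2+\lambda\|G_Y\|^2+\lambda\|F_Y\|_0^2=(1+o(1))|Y|_n^2.\tag{10}$$

**Proof** Let $\alpha=K(Z,Z)^{-1}Y$ and $F_Y=K_0(\cdot,Z)\alpha$. Completing the square gives
$$\|G_Y\|^2=\min_F\Big\{\|F\|_0^2+\operatorname{tr}\big[(Y-F(Z))^\top K_1(Z,Z)^{-1}(Y-F(Z))\big]\Big\},$$
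with the minimum attained at $F_Y$. Since $K_1(Z,Z)=\gamma(I+o(1))$, this proves (9). The choice $F=0$ shows that $\lambda\|G_Y\|^2=O(|Y|_n^2)$, and hence $|F_Y|_n=O(|Y|_n)$.

The function $G_Y-F_Y=K_1(\cdot,Z)\alpha$ has norm at most $\|G_Y\|$ in the RKHS of $K_1$. The bound on the integral operator then gives $\|G_Y-F_Y\|_\mu^2=o(\lambda\|G_Y\|^2)=o(|Y|_n^2)$.

Finally, $Y-F_Y(Z)=\gamma(I+o(1))\alpha$, so
$$\langle F_Y,Y-F_Y\rangle_n=\lambda\|F_Y\|_0^2+o(|Y|_n^2).$$
Expand $|Y|_n^2=|F_Y+(Y-F_Y)|_n^2$, and use (9) together with $|F_Y|_n^2=(1+o(1))\|F_Y\|_\mu^2$. This gives (10). ∎

### B.2. Three facts about couplings

First, moving $u$ along an optimal coupling of $\rho$ and $\rho'$, independently of $x$ given $u$, preserves the capacity constraint. Hence
$$\big|\sqrt{T_m(\rho,\nu)}-\sqrt{T_m(\rho',\nu)}\big|\le W_2(\rho,\rho').\tag{11}$$

Second, let $\Gamma$ and $\Gamma'$ be nonnegative measures on pairs $(u,x)$. Suppose that $|u|^2$ and $|x|^4$ have integrals at most $L$ under both, and that $|\Gamma-\Gamma'|$ has mass at most $\eta$. By Hölder's inequality,
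$$\Big|\int u^\top x\,d(\Gamma-\Gamma')\Big|\le(2L)^{3/4}\eta^{1/4}.\tag{12}$$

Third, approximate couplings can be repaired, by a variant of the rounding step in [1].

**Lemma 12** *Let $\alpha,\beta$ be probability measures, and let $0\le f\le m$ be a function on the product space. Suppose that its marginals $f_1=\int f\,d\beta$ and $f_2=\int f\,d\alpha$ satisfy $\|f_1-1\|_1+\|f_2-1\|_1\le\delta$, where $0<\delta<1$. Then $\alpha$ and $\beta$ have a coupling with density $g\le m+1/\delta$ and $\|g-f\|_1\le5\delta$.*

**Proof** Put $f'=(1-\delta)f\min(1,1/f_1)\min(1,1/f_2)$. Then $\|f-f'\|_1\le2\delta$, and both marginals of $f'$ are at most $1-\delta$. The missing mass $t=1-\int f'$ therefore lies in $[\delta,3\delta]$. Take $g=f'+(1-f_1')(1-f_2')/t$. ∎

### B.3. What a permutation can achieve

Define the matching cost $\mathcal M(F)=\min_\pi|X_\pi-F|_n^2$.

**Lemma 13** *Let Assumption 5 hold, and let $M\to\infty$ with $M\le n$.*

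*(a) Uniformly over $F\in\mathcal H_0^d$ with $\|F\|_\mu\le2$, we have $\mathcal M(F)\ge T_{nM}(F_\sharp\mu,\nu)-o(1)$.*

*(b) For deterministic $F\in\mathcal H_0^d$ with $\|F\|_\mu=O(1)$, we have $\mathcal M(F)\le T_{n/M}(F_\sharp\mu,\nu)+o(1)$.*

**Proof of (a)** Fix constants $L\ge\max(8,\sup_n\mathbb E|x|^4)$ and $0<\eta<1/12$. Let $\Omega$ be the event that
$$\tfrac1n\textstyle\sum_i|x_i|^4\le L,\qquad\big|\tfrac1n\sum_i|x_i|^2-1\big|\le\eta,\qquad\big||F|_n^2-\|F\|_\mu^2\big|\le\eta\|F\|_\mu^2\ \text{ for all }F\in\mathcal H_0^d.$$
Then $\mathbb P(\Omega)\ge1-C/L-o(1)$.

Fix $F$ with $\|F\|_\mu\le2$, and let $A\subseteq\Omega$ be any event with $\mathbb P(A)\ge e^{-\eta^2n}$. Let $\pi$ attain $\mathcal M(F)$, and let $i$ be an independent uniform index. Denote by $\Gamma$ the law of $(z_i,x_{\pi(i)})$ given $A$. It has a density $f$ with respect to $\mu\otimes\nu$. We show that $\Gamma$ is close to a coupling of capacity $nM$. Below, $n$ is large in terms of $\eta$ only.

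*Marginals.* For any measurable set $S$, Hoeffding's inequality gives
$$\mathbb E[\hat\mu(S)-\mu(S)\mid A]\le\eta+e^{-2\eta^2n}/\mathbb P(A)\le2\eta.$$
Thus $\|f_1-1\|_1\le4\eta$. The second marginal of $\Gamma$ is $\mathbb E[\hat\nu\mid A]$, because $\pi$ is a bijection. So $\|f_2-1\|_1\le4\eta$ as well.

*Capacity.* The set $H=\{f>nM/2\}$ is deterministic and has product measure at most $2/(nM)$. Put $j=\lceil\eta n\rceil$. Pairs that share no index are independent, so the probability that some permutation has $j$ pairs in $H$ is at most
$$\binom nj\,n^j\Big(\frac2{nM}\Big)^j\le\Big(\frac{2e}{\eta M}\Big)^j\le e^{-2\eta^2n}.$$
Hence $\Gamma(H)\le2\eta$.

*Comparison of costs.* Apply Lemma 12 to $f\mathbf 1_{H^c}$ with $\delta=12\eta$. We obtain a coupling of $\mu$ and $\nu$ with density $g\le nM$ and $\|g-f\|_1\le62\eta$. The integral of $|F(z)-x|^2$ is at least $T_{nM}(F_\sharp\mu,\nu)$ under $g$, and equals $\mathbb E[\mathcal M(F)\mid A]$ under $f$. Expand the square. The definition of $\Omega$ controls the two squared terms, and (12) controls the cross term. Therefore
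$$\mathbb E[\mathcal M(F)\mid A]\ge T_{nM}(F_\sharp\mu,\nu)-\omega,\qquad\omega=5\eta+2(2L)^{3/4}(62\eta)^{1/4}.$$
The event $\Omega\cap\{\mathcal M(F)<T_{nM}(F_\sharp\mu,\nu)-\omega\}$ would violate this inequality. Its probability must therefore be below $e^{-\eta^2n}$.

*Uniformity.* The ball $\{\|F\|_\mu\le2\}$ has an $\eta$-net of size at most $(5/\eta)^{pd}=e^{o(n)}$. A union bound handles the net. On $\Omega$, both $\sqrt{\mathcal M(F)}$ and $\sqrt{T_{nM}(F_\sharp\mu,\nu)}$ are bounded and $2$-Lipschitz in $\|\cdot\|_\mu$, so passing to the whole ball costs $O(\eta)$. Choosing $L$ large and then $\eta$ small proves (a).

**Proof of (b)** Pull back a nearly optimal coupling through $F$. This gives a coupling density $f(z,x)\le n/M$ for $\mu$ and $\nu$, with cost $T_{n/M}(F_\sharp\mu,\nu)+o(1)$.

Regard $(f(z_i,x_j))_{i,j}$ as a density for the uniform measure on pairs of indices. Each row average and each column average has mean $1$ and variance at most $\mathbb Ef^2/n\le1/M$. Lemma 12 therefore gives a coupling $g$ of the two uniform measures with $\|g-f\|_1=o(1)$.

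Next we claim that
$$\frac1{n^2}\sum_{i,j}f(z_i,x_j)\,F(z_i)^\top x_j=\int F(z)^\top x\,f\,d\mu\,d\nu+o(1).\tag{13}$$
The terms with $|x_j|^2>\sqrt n$ contribute $O(n^{-1/4})$ in expected absolute value, by Cauchy–Schwarz and the fourth-moment bound. For $h=f\,F^\top x\,\mathbf 1\{|x|^2\le\sqrt n\}$, the variance of the double average is at most
$$\frac1n\mathbb E\big(\mathbb E[h\mid z]\big)^2+\frac1n\mathbb E\big(\mathbb E[h\mid x]\big)^2+\frac1{n^2}\mathbb Eh^2\le\frac{3\|F\|_\mu^2}{\sqrt n}.$$
Here Jensen's inequality bounds the first two terms, and $f\le n$ bounds the third. This proves (13).

The empirical moments required in (12) have bounded expectations under both $f$ and $g$. So (13) also holds with $g$ on the left. Expanding the square, the cost of $g$ is $T_{n/M}(F_\sharp\mu,\nu)+o(1)$. By Birkhoff's theorem, some permutation costs no more than $g$. ∎

### B.4. Proofs of Theorem 8 and Corollary 9

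**Proof of Theorem 8** Write $F_\pi=F_{X_\pi}$. Equation (10) gives the right inequality in (2). Together with $\|G_\pi-F_\pi\|_\mu=o(1)$, it shows that $\|F_\pi\|_\mu\le2$ for all $\pi$, with probability tending to one. By (11), Lemma 13(a) and (9),
$$T_{nM}\big((G_\pi)_\sharp\mu,\nu\big)\le|X_\pi-F_\pi|_n^2+o(1)=\lambda\|G_\pi\|^2-\lambda\|F_\pi\|_0^2+o(1).\tag{14}$$
This proves the left inequalities in (2) and (3). For cheap $F$, (9) gives $\lambda\|\hat G\|^2\le\mathcal M(F)+o(1)$, and Lemma 13(b) completes (3). ∎

**Proof of Corollary 9** Using a given channel with probability $1-\delta$, and outputting zero otherwise, shows that
$$\Delta_\nu((1-\delta)r)\le\Delta_\nu(r)+\delta V.\tag{15}$$
Take $M=\log n$. Then (1), (2) and (15) give
$$\|G_\pi\|_\mu^2\le V-\Delta_\nu(\log n)+o(V).\tag{16}$$

For $G=G_Y$, choose $\pi$ with $|Y-X_\pi|_n=W_2(G_\sharp\hat\mu,\hat\nu)$. Since $G_Y=G_\pi+G_{Y-X_\pi}$, equation (10) yields
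$$\|G\|_\mu\le\|G_\pi\|_\mu+(1+o(1))|Y-X_\pi|_n.$$
The first claim follows from $W_2(G_\sharp\mu,\nu)\ge\sqrt V-\|G\|_\mu$.

For the second claim, the Donsker–Varadhan inequality with linear test functions gives $\mathrm{KL}(\mathrm{law}(x\mid u)\,\|\,\nu)\ge|\mathbb E[x\mid u]|^2/(2\tau^2)$. Hence
$$\mathbb E|x-u|^2\ge V-\mathbb E|\mathbb E[x\mid u]|^2\ge V-2\tau^2I(u;x),$$
and (16) concludes. ∎

### B.5. Proof of Proposition 6

Expand $K(z,z')=\sum_jb_jP_j(z^\top z')$, where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. If $\Psi_j$ is the vector of orthonormal harmonics of degree $j$, then $P_j(z^\top z')=\Psi_j(z)^\top\Psi_j(z')/N_j$. Each power $t^j$ is a nonnegative combination of $P_0,\dots,P_j$, and its coefficient on $P_j$ tends to $1$ as $k\to\infty$. So all $b_j$ are positive, and $\liminf b_j\ge a_j$ for fixed $j$.

Let $K_0$ contain the degrees $j\le\ell$, let $K_1$ contain the rest, and put $\gamma=\sum_{j>\ell}b_j\le\sum_ja_j$.

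**The low degrees.** Here $p=\sum_{j\le\ell}N_j$ and $|\psi(z)|^2=p$ for all $z$. Since $p\log p=o(n)$, the matrix Chernoff inequality gives the first part of Assumption 5. A polynomial map of bounded degree has $\|F\|_0^2\le Cp\|F\|_\mu^2$. It is cheap because $\lambda p\to0$.

**The high degrees.** The integral operator of $K_1$ has norm at most $\gamma/N_{\ell+1}=o(\gamma/n)$. For its Gram matrix we use [27, Theorem 5.62]. Applied to the independent isotropic vectors $\Psi_j(z_i)$, which have norm $\sqrt{N_j}$ with $N_j\ge n$, it states that
$$\mathbb E\big\|\big(P_j(z_i^\top z_{i'})\big)_{i,i'}-I\big\|_{\rm op}\le C\sqrt{m_j\log n},\qquad m_j=\mathbb E\max_i\sum_{i'\ne i}P_j(z_i^\top z_{i'})^2.$$

Laplace's formula reads $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $S^{k-2}$. It gives $|P_j(t)|\le t^2+1/(k-1)$ for all $j\ge2$. Outside an event of probability $n^{-3}$, all distinct latents satisfy $(z_i^\top z_{i'})^2\le10(\log n)/k$. All terms in $m_j$ are then at most $\theta=(12(\log n)/k)^2$.

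Given $z_i$, the variables $\min(P_j(z_i^\top z_{i'})^2,\theta)/\theta$ are independent, lie in $[0,1]$, and have means at most $1/(\theta N_j)$. The exponential of their sum thus has expectation at most $\exp(2n/(\theta N_j))$. By Jensen's inequality,
$$m_j\le\theta\log n+2n/N_j+n^{-2}.$$
Hence $\sup_{j>\ell}m_j\log n\to0$. Averaging over $j$ with weights $b_j/\gamma$ proves the second part of Assumption 5. ∎

**Choosing $k$ when $\log n\asymp d$.** Start at $k=d^4$, and take the largest $\ell$ with $N_\ell\le nd^{-3/2}$. Then $\ell\asymp d/\log d$. Increase $k$ until $N_\ell$ first exceeds $nd^{-3/2}$. Each increment multiplies $N_\ell$ by $1+O(\ell/k)$, while doubling $k$ multiplies it by $e^{\Omega(\ell)}$. We thus stop at some $k\le2d^4$, with $p\asymp nd^{-3/2}$ and $N_{\ell+1}\asymp N_\ell k/\ell\gtrsim nd^{3/2}$. All three conditions hold.

## Appendix C. Proofs for Section 6

By (15), $D(R)\le D((1-\delta)R)\le D(R)+\delta\sigma^2$, so $D$ is continuous on $(0,\infty)$. Throughout, $V=\sigma^2d$ and $M=\log n$. We have $\mathbb E|x|^4\le d^2\,\mathbb Ex(1)^4$, so Section 5 applies. By the definition and continuity of $D$,
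$$\Delta_\nu(\log n)\ge\Delta_\nu(\log(nM))\ge d\,D(R)-o(d).\tag{17}$$

### C.1. Proof of Theorem 10(i)

Fix $\delta>0$. We construct a cheap generator that nearly attains $D(R)$.

**A coupling of small capacity.** There exist $R'<R$, a block length $m$, and a channel $W$ for the source $\nu^{(m)}$, with information at most $mR'$ and distortion at most $m(D(R)+\delta)$. By quantizing its output, we may assume that $W$ has finitely many outputs. Let $Q$ be its output law.

Apply $W$ independently to the $N=\lfloor d/m\rfloor$ complete blocks $x^b$ of $x$, and put zeros in the remaining coordinates. Call the result $u$, and its law $\rho$. The density $h$ of $(u,x)$ with respect to $\rho\otimes\nu$ satisfies
$$\log h=\sum_{b=1}^N\log\frac{W(u^b\mid x^b)}{Q(u^b)}+\log\frac{Q^{\otimes N}(u)}{\rho(u)}.$$
Realize the channel noise by one further Gaussian per block. The sequence $(x^b,u^b)$ is then a stationary function of an independent identically distributed sequence, so it is ergodic. The sum is therefore at most $R'd+o(d)$. The last ratio has expectation at most one, so its logarithm is at most $\sqrt d$ with probability tending to one.

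Consequently, $h\le n/(2M)$ with probability tending to one. Apply Lemma 12 to $h\mathbf 1\{h\le n/(2M)\}$, with a tolerance that tends to zero and is at least $2M/n$. Then use (12), with $u$ and $x$ divided by $\sqrt d$. We obtain
$$T_{n/M}(\rho,\nu)\le d(D(R)+\delta)+o(d).$$

**A cheap generator for $\rho$.** The block $u^1$ is a bounded function of independent Gaussians, and polynomials in finitely many of them are dense in $L^2$. So a fixed polynomial map approximates $u^1$ with mean squared error at most $\delta^2m$. Its shifts approximate the other blocks equally well.

Together they form a polynomial map $\Pi$ of bounded degree, in at most $2d+O(1)\le k$ variables. For a standard Gaussian $g\in\mathbb R^k$ containing these variables, $\mathbb E|\Pi(g)-u|^2\le\delta^2d$.

Set $F(z)=\Pi(\sqrt k\,z)$, and couple $z=g/|g|$. The ratio $\sqrt k/|g|$ tends to $1$ in every $L^r$ with $r<\infty$, and every block uses the same polynomial. Hence $\mathbb E|F(z)-\Pi(g)|^2=o(d)$. It follows that $W_2(F_\sharp\mu,\rho)\le(\delta+o(1))\sqrt d$, and $F$ is cheap by Proposition 6.

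**Conclusion.** By (3) and (11),
$$\frac\lambda d\|\hat G\|^2\le\big(\sqrt{D(R)+\delta}+\delta\big)^2+o(1).$$
Since $\delta$ is arbitrary, (1), (14) and (17) give
$$dD(R)-o(d)\le T_{nM}(\hat G_\sharp\mu,\nu)\le\lambda\|\hat G\|^2-\lambda\|F_{\hat\pi}\|_0^2+o(d)\le dD(R)-\lambda\|F_{\hat\pi}\|_0^2+o(d).$$
This proves the first two limits, and shows that $\lambda\|F_{\hat\pi}\|_0^2=o(d)$. The third limit follows from (10). ∎

### C.2. Proof of Theorem 10(ii)

Inequality (4) follows from Corollary 9 and (17). Inequality (5) follows from part (i) and (1).

For (6), condition on the sample, and let $(u,x)$ be any coupling of $\hat\nu$ and $\nu$. Since $u$ takes at most $n$ values, $I(tu;x)\le\log n$ for every real $t$. Thus $\mathbb E|x-tu|^2\ge\Delta_\nu(\log n)$. Optimizing over $t$ gives
$$(\mathbb E\,u^\top x)^2\le\mathbb E|u|^2\,\big(V-\Delta_\nu(\log n)\big).$$
We have $\mathbb E|u|^2=V+o(V)$. By (17),
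$$\tfrac1d\mathbb E|u-x|^2\ge2\sigma^2-2\sigma\sqrt{\sigma^2-D(R)}-o(1)=D(R)+E(R)-o(1).\qquad∎$$

### C.3. Proof of Theorem 10(iii)

For independent coordinates, $\Delta_{\nu^{(j)}}(jR)=j\Delta_{\nu^{(1)}}(R)=jD(R)$. By part (i), it suffices to consider deterministic couplings $(u,x)$ with $x\sim\nu^{(d)}$, information at most $Rd+o(d)$, and distortion at most $D(R)d+o(d)$.

**Limit points are optimal.** The blocks of $x$ are independent, so $\sum_bI(u^b;x^b)\le I(u;x)$. Average the laws of $(u^b,x^b)$ over $b$. Mutual information is convex in the channel, so the average has information at most $jR+o(1)$. Its distortion is at most $jD(R)+o(1)$. These averages are tight, and by lower semicontinuity every limit point attains $\Delta_{\nu^{(j)}}(jR)$.

**The optimal output law is unique.** The function $\Delta_{\nu^{(j)}}$ is convex and tends to zero. It is positive at $jR$: otherwise a limit point would have $u=x$, which has infinite information. It therefore has a subgradient $-1/\beta$ at $jR$, with $0<\beta<\infty$. Every optimal coupling then minimizes $I(u;x)+\beta\,\mathbb E|u-x|^2$.

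For a law $Q$ on $\mathbb R^j$, define
$$Z_Q(x)=\int e^{-\beta|x-u|^2}dQ(u),\qquad\Phi(Q)=-\int\log Z_Q\,d\nu^{(j)}.$$
By Gibbs' inequality, a coupling with output law $Q$ has $I+\beta\,\mathbb E|u-x|^2\ge\Phi(Q)$. Conversely, for any $Q$, the channel $e^{-\beta|x-u|^2}dQ(u)/Z_Q(x)$ has value at most $\Phi(Q)$. Optimal output laws therefore minimize $\Phi$.

By strict concavity of the logarithm, two minimizers have the same $Z_Q$ almost everywhere under $\nu^{(j)}$, and hence on a set of positive Lebesgue measure. By analyticity, these functions agree everywhere. Gaussian convolution is injective, so the two minimizers coincide.

For $j=1$, this defines $Q_R$. For general $j$, the product of optimal one-dimensional couplings is optimal, so the unique output law is $Q_R^{\otimes j}$. ∎
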